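# A Rigidity Theorem for the Cepstral Constraints of the Multidimensional ν-Moment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\nu$-moment problem recovers a $d$-dimensional cascade spectrum $\Phi=(P/Q)^\nu$ of order $n$ from its covariances and $\nu$-cepstral coefficients up to lag $n$. We ask whether the $\nu$-cepstrum can be replaced by the Fourier coefficients of another function $G(\Phi)$, such as the logarithm. For real analytic $G$ and $n\ge2$, we show that this is possible exactly when $r\mapsto G'(r^\nu)$ is a Möbius function. For every other $G$, identifiability fails on an open set of models. It is restored only by taking covariances up to lag $2n$, and these suffice on their own.

## I. Introduction

Parametric models of stationary random fields are often estimated by matching finitely many moments of the spectral density. Such a method can succeed only if different models have different moments. The moments that have this property are therefore as important as the optimization problem used to match them.

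In dimension $d=1$, the covariances up to lag $n$ determine the denominator of a rational spectrum of order $n$ once the numerator is chosen [1]. Byrnes, Enqvist and Lindquist proved that $n$ cepstral coefficients determine the numerator as well [2], [3]. Joint covariance and cepstral matching was later carried over to random fields [4], where a singular measure may appear if $d\ge3$.

To avoid that singular part, Zhu and Zorzi introduced the *$\nu$-moment problem* [5]. Its solutions have the form $(P/Q)^\nu$, which describes a cascade of $\nu$ identical filters whenever $P/Q$ can be factorized. The logarithm in the cepstrum is replaced by the power $\Phi^{1-1/\nu}$. They proved that a regularized solution exists for $\nu\ge d/2$ [6], and used the same moments to identify cascade systems [7].

In these works the power $1-1/\nu$ is chosen to agree with the entropy being maximized. Other choices are in use, including the ordinary cepstrum, generalized cepstra with an arbitrary exponent [8], and inverse covariances [9]. Each of them supplies as many numbers as the model has parameters. One may thus suspect that the $\nu$-cepstrum is needed only to make the dual problem convex.

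The purpose of this letter is to show that it is needed for identifiability. Among all real analytic nonlinearities, only a one-parameter family containing the $\nu$-cepstrum identifies the model, up to trivial modifications. Any other nonlinearity, including the logarithm when $\nu\ge2$, does not save a single covariance lag.

Sufficiency follows from the convexity argument of [2], [3], [5]. The contribution is the converse, which to our knowledge is new even for $d=\nu=1$. Its proof uses spectra that degenerate to Padé approximants, in the spirit of Walsh's theorem on approximation over shrinking intervals [10].

Section II states the problem, and Section III gives two sufficient sets of data. Section IV proves the converse and the main theorem. Section V contains explicit examples, and Section VI concludes.

## II. Problem formulation

Let $\mu$ be the normalized Lebesgue measure on $\mathbb T^d=(0,2\pi]^d$. Let $\Lambda\subset\mathbb Z^d$ be finite and symmetric with $\mathbf 0\in\Lambda$, and put $\Lambda_0=\Lambda\setminus\{\mathbf 0\}$. We mostly use the cubes $C_n=\{-n,\dots,n\}^d$, and write $\mathbf 1=(1,\dots,1)$.

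As in [6], $\mathfrak P_+$ denotes the strictly positive trigonometric polynomials with real symmetric coefficients supported in $\Lambda$. Those of mean one form the set $\mathfrak P_{+,o}$. For an integer $\nu\ge1$, the model class is
$$
\mathcal S_\nu(\Lambda)=\{(P/Q)^\nu:\ P\in\mathfrak P_{+,o},\ Q\in\mathfrak P_+\}.
$$
Given $G:(0,\infty)\to\mathbb R$, the covariances and the *$G$-cepstral coefficients* of $\Phi$ are
$$
c_{\mathbf k}=\int_{\mathbb T^d}e^{i\langle\mathbf k,\boldsymbol\theta\rangle}\Phi\,d\mu,\qquad
m_{\mathbf k}=\int_{\mathbb T^d}e^{i\langle\mathbf k,\boldsymbol\theta\rangle}G(\Phi)\,d\mu. \tag{1}
$$
A collection of these numbers *identifies* $\mathcal S_\nu(\Lambda)$ if no two distinct spectra of the class share it. We compare spectra rather than pairs $(P,Q)$, so common factors cause no ambiguity.

An affine $G$ only reproduces the covariances, and we exclude it throughout.

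**Assumption 1.** $G$ is real analytic on $(0,\infty)$ and is not affine.

**Problem 1.** Let $\Lambda=C_n$. Find the least integer $K=K_G$ such that $\{c_{\mathbf k}\}_{\mathbf k\in C_K}$ and $\{m_{\mathbf k}\}_{\mathbf k\in\Lambda_0}$ identify $\mathcal S_\nu(\Lambda)$. In particular, find all $G$ for which $K_G=n$.

The answer depends on the nonconstant function
$$
h(r):=G'(r^\nu). \tag{2}
$$
Let $\varphi$ be a local inverse of $h$. Define $\kappa$ as the degree of $\varphi$ if $\varphi$ is rational, and $\kappa=\infty$ otherwise. By analytic continuation of the identity $\varphi(h(r))=r$, this does not depend on the local inverse chosen.

We have $\kappa=1$ exactly when $h$ is a Möbius function. Up to a nonzero factor and an affine summand in $G$, this means
$$
G'(x)=\frac1{s+x^{1/\nu}}\quad(s\ge0),\qquad\text{or}\qquad G'(x)=x^{1/\nu}. \tag{3}
$$
The $\nu$-cepstrum is the case $s=0$.

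**Example 1.** The generalized cepstra of [8] use $G(x)=(x^\alpha-1)/\alpha$, read as $\log x$ when $\alpha=0$. For $\alpha\neq1$ we have $h(r)=r^{\nu(\alpha-1)}$. Hence $\kappa=1/(\nu|\alpha-1|)$ if this number is an integer, and $\kappa=\infty$ otherwise.

Consider a two-stage model with $d=3$ and $n=2$. It has 125 parameters, and it is identified by 63 covariances and 62 coefficients of the 2-cepstrum. For the ordinary cepstrum and for the 3-cepstrum, $\kappa=\infty$. Theorem 1 will show that the smallest sufficient cube of covariances is then $C_4$, which has 365 independent lags.

## III. Data that identify the model

The two statements in this section hold for every $\Lambda$. In their proofs, $\Phi_i=(P_i/Q_i)^\nu$, $i=1,2$, are models with the same data. The first is a standard sign argument.

**Proposition 1.** *The covariances on $\Lambda+\Lambda$ identify $\mathcal S_\nu(\Lambda)$. If $G$ is strictly monotone, so do the $G$-cepstral coefficients on $\Lambda+\Lambda$.*

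*Proof.* The polynomial $E=P_1Q_2-P_2Q_1$ is supported in $\Lambda+\Lambda$, so $\int E(\Phi_1-\Phi_2)\,d\mu=0$. The integrand is continuous, and it is positive wherever $\Phi_1\ne\Phi_2$. Hence $\Phi_1=\Phi_2$. For the second claim, use $\pm E\,[G(\Phi_1)-G(\Phi_2)]$. ∎

**Proposition 2.** *If $\kappa=1$, then $\{c_{\mathbf k}\}_{\mathbf k\in\Lambda}$ and $\{m_{\mathbf k}\}_{\mathbf k\in\Lambda_0}$ identify $\mathcal S_\nu(\Lambda)$.*

*Proof.* Write $h(r)=(a_1r+a_0)/(b_1r+b_0)$ with a denominator that is positive on $(0,\infty)$. After changing the sign of $G$ if necessary, $h$ is strictly increasing and $G$ is strictly convex. Put
$$
S_i=a_1P_i+a_0Q_i,\qquad T_i=b_1P_i+b_0Q_i>0,
$$
and divide both by the mean of $T_i$. Then $G'(\Phi_i)=S_i/T_i$, and $T_1-T_2$ is supported in $\Lambda_0$. Convexity gives
$$
T_1[G(\Phi_2)-G(\Phi_1)]-S_1(\Phi_2-\Phi_1)\ge0,
$$
with strict inequality wherever $\Phi_1\ne\Phi_2$. Adding the same inequality with the indices exchanged yields
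$$
(T_1-T_2)[G(\Phi_2)-G(\Phi_1)]-(S_1-S_2)(\Phi_2-\Phi_1)\ge0 .
$$
The left side has integral zero because the data agree. Therefore $\Phi_1=\Phi_2$. ∎

## IV. Loss of identifiability under the condition $\kappa\ge2$

From now on $\Lambda=C_n$ with $n\ge2$. Set
$$
a=\lceil n/\kappa\rceil\ \text{ if }\kappa<\infty,\qquad a=1\ \text{ if }\kappa=\infty. \tag{4}
$$
Note that $a\le n-1$ exactly when $\kappa\ge2$.

The idea is easiest to see for $d=1$. A variation $\delta\Phi$ that preserves $c_0,\dots,c_{2n-1}$ has no frequency below $2n$. If $G'(\Phi)$ were a trigonometric polynomial of degree $a$, then the variation $G'(\Phi)\delta\Phi$ of $G(\Phi)$ would have no frequency below $2n-a$. We first build nondegenerate models for which this nearly holds, and then correct them to obtain exact equalities.

### A. A family of nearly white spectra

For a function $A(y)$ analytic at $0$, let $A_l$ denote its Taylor coefficients, and put
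$$
\Delta_j(A)=\det\,[A_{i+l-1}]_{i,l=1}^{\,j}.
$$
The next lemma collects classical facts related to Padé approximation [11].

**Lemma 1.**

*(i) If $\Delta_j(A)\ne0$, then $(u,v)\mapsto u+vA \bmod y^{2j}$ is a bijection from pairs of polynomials of degree $<j$ onto the polynomials of degree $<2j$.*

*(ii) If $\Delta_n(A)\ne0$, there are unique polynomials $p,q$ of degree $\le n$ with $q(0)=1$ and $p/q=A+O(y^{2n+1})$. They depend analytically on $A_0,\dots,A_{2n}$.*

*(iii) If $A$ is analytic on an interval and is not a rational function of degree $<j$, then $y_0\mapsto\Delta_j(A(y_0+\cdot))$ is not identically zero.*

*Proof.* In (i) and (ii), eliminating $u$ or $p$ leaves a square linear system with determinant $\pm\Delta_j(A)$ or $\pm\Delta_n(A)$, respectively.

The function in (iii) is a nonzero constant times the Wronskian of $1,y,\dots,y^{j-1},A,yA,\dots,y^{j-1}A$. Analytic functions whose Wronskian vanishes identically are linearly dependent [12]. Such a dependence would make $A$ rational of degree $<j$. ∎

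**Lemma 2.** *Let $a\le b\le n$. There is a real rational function $R^*=p^*/q^*$, with $\deg p^*,\deg q^*\le n$ and $q^*(0)=1$, such that*
$$
R^*_0>0,\qquad h'(R_0^*)\ne0,\qquad\Delta_{n-1}(R^*)\,\Delta_n(R^*)\ne0,
$$
*and $h(R^*(y))=\rho(y)+O(y^{2n+1})$ for a polynomial $\rho$ of degree exactly $b$.*

*Proof.* Let $\varphi$ invert $h$ on an open interval where $h'\ne0$. Take a real polynomial $\rho$ of degree $a$ with $\rho(0)$ in the domain of $\varphi$, and put $A=\varphi\circ\rho$. If $\kappa=\infty$, then $A$ is not rational. Otherwise $A$ is rational of degree $\kappa a\ge n$.

By Lemma 1(iii) and analyticity, a small translation of $y$ gives $\Delta_{n-1}(A)\Delta_n(A)\ne0$. If $b>a$, add a small nonzero multiple of $y^b$ to $\rho$, which preserves this inequality. Finally, let $R^*$ be the approximant of $A$ given by Lemma 1(ii). ∎

Fix such an $R^*$. For $R=p/q$ with $q(0)=1$ and $(p,q)$ near $(p^*,q^*)$, put
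$$
f(r)=r^\nu,\qquad F=f\circ R,\qquad H=h\circ R=G'\circ F .
$$
By Lemma 1(ii), $(R_0,\dots,R_{2n})$ are local coordinates for $(p,q)$. Composition with $f$ or $h$ acts on Taylor coefficients with a triangular Jacobian, whose diagonal entries are $f'(R_0)\neq0$ or $h'(R_0)\neq0$. Hence $(F_0,\dots,F_{2n})$ and $(H_0,\dots,H_{2n})$ are also local coordinates, and $G''(F_0)\ne0$.

Write $\vartheta=\theta_1+\dots+\theta_d$. For small $\tau>0$, define
$$
\Phi=\left[\frac{p(2\sqrt\tau\cos\vartheta)}{q(2\sqrt\tau\cos\vartheta)}\right]^\nu. \tag{5}
$$
Both polynomials are positive, so $\Phi\in\mathcal S_\nu(C_n)$ after normalization. Its coefficients (1) vanish outside the line $\mathbb Z\mathbf 1$. We abbreviate $c_{k\mathbf 1}$ and $m_{k\mathbf 1}$ to $c_k$ and $m_k$.

The binomial theorem gives
$$
A\Big(w+\frac\tau w\Big)=[A]_0+\sum_{k\ge1}[A]_k\Big(w^k+\frac{\tau^k}{w^k}\Big),\qquad
[A]_k:=\sum_{j\ge0}\binom{k+2j}{j}\tau^jA_{k+2j}. \tag{6}
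$$
Put $x_k=[F]_k$, $u_k=[G\circ F]_k$ and $\eta_k=[H]_k$. Taking $w=\sqrt\tau e^{i\vartheta}$ shows that, for $k\geq0$,
$$
c_k=\tau^{k/2}x_k,\qquad m_k=\tau^{k/2}u_k, \tag{7}
$$
and that the corresponding Fourier coefficient of $G'(\Phi)$ is $\tau^{k/2}\eta_k$.

These quantities extend analytically across $\tau=0$. Indeed, choose $\varrho>0$ and a complex neighborhood of $(p^*,q^*)$ so that $F$ is holomorphic for $|y|\le\varrho$, with values in a compact subset of a disc on which $G$ is holomorphic. Cauchy's estimates show that $x_k,u_k,\eta_k$ are holomorphic for $|\tau|<\varrho^2/8$ and are bounded by a constant times $(2/\varrho)^k$.

At $\tau=0$ we have $x_k=F_k$ and $\eta_k=H_k$. We may therefore use $\mathbf x=(x_0,\dots,x_{2n})$ and $\tau$ as coordinates. We let them range over $B\times(-\tau_0,\tau_0)$, where $B$ is a small open cube around the point $\mathbf x^*$ given by $R^*$, and $\tau_0$ is small. Write $\partial_j=\partial/\partial x_j$, and let $\mathbf e_j$ be the corresponding unit vector.

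**Lemma 3.** *For $0\le k<j\le2n$ we have $\partial_ju_k=\tau^{j-k}M_{kj}$, where*
$$
M_{kj}=\eta_{j-k}+\tau^k\eta_{j+k}+\sum_{l>2n}\tau^{l-j}\big(\eta_{l-k}+\tau^k\eta_{l+k}\big)\,\partial_jx_l \tag{8}
$$
*is analytic near $(\mathbf x^*,0)$. At $\tau=0$, we have $M_{kj}=H_{j-k}$ for $k\ge1$, and $M_{0j}=2H_j$.*

*Proof.* Let $\tau>0$. Since $\partial_jG(\Phi)=G'(\Phi)\,\partial_j\Phi$, the number $\partial_jm_k$ is a convolution of Fourier coefficients. The function $\partial_j\Phi$ contains only the frequencies $\pm l$ with $l=j$ or $l>2n$. Each such pair contributes
$$
\tau^{l/2}\big(\tau^{(l-k)/2}\eta_{l-k}+\tau^{(l+k)/2}\eta_{l+k}\big)\,\partial_jx_l .
$$
Summing and dividing by $\tau^{k/2}$ gives the formula.

On a smaller complex neighborhood, Cauchy's estimates give $\partial_jx_l=O((2/\varrho)^l)$. The terms of the series in (8) are then $O(2^{-l})$ uniformly, which proves analyticity. ∎

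### B. Two models whose covariances first differ at lag $2n$

**Proposition 3.** *Let $L=2n-1-a$. For all sufficiently small $\tau>0$, there are two spectra of the form (5) with the same $c_0,\dots,c_{2n-1}$, the same $m_0,\dots,m_L$, and different $c_{2n}$.*

*Proof.* Take $b=a$ in Lemma 2. For $0\le k\le L$, define the analytic functions
$$
D_k(\mathbf x,s,\tau)=\int_0^1M_{k,2n}(\mathbf x+\sigma s\,\mathbf e_{2n},\tau)\,d\sigma .
$$
By Lemma 3,
$$
u_k(\mathbf x+s\mathbf e_{2n},\tau)-u_k(\mathbf x,\tau)=s\,\tau^{2n-k}D_k(\mathbf x,s,\tau). \tag{9}
$$
At $s=\tau=0$,
$$
(D_0,D_1,\dots,D_L)=(2H_{2n},H_{2n-1},\dots,H_{a+1}).
$$
This vector vanishes at $\mathbf x^*$ because $\deg\rho=a$. Its differential in $\mathbf x$ is onto because $H_0,\dots,H_{2n}$ are coordinates.

By the implicit function theorem, the equations $D_0=\dots=D_L=0$ have a solution $\mathbf x$ near $\mathbf x^*$ for all small $(s,\tau)$. Choose $s\ne0$ and $\tau>0$. By (7) and (9), the spectra with coordinates $\mathbf x$ and $\mathbf x+s\mathbf e_{2n}$ have the required properties. ∎

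### C. An open set of ambiguous models

Proposition 3 leaves open the possibility that almost every model is identifiable. We now exclude this for the data $c_0,\dots,c_n,m_1,\dots,m_n$. We follow the curves on which all these numbers except $m_1$ are constant, and show that $m_1$ is not always monotone along them.

Assume $\kappa\ge2$ and take $b=n-1$ in Lemma 2. At $(\mathbf x^*,0)$, the matrix $[M_{kj}]$ with $2\le k\le n$ and $n<j<2n$ is triangular, with diagonal entries $\rho_{n-1}\ne0$. After shrinking $B$ and $\tau_0$, we can therefore define analytic functions $v_{n+1},\dots,v_{2n-1}$ by
$$
M_{k,2n}+\sum_{n<j<2n}M_{kj}v_j=0,\qquad 2\le k\le n .
$$
Introduce the vector field and the function
$$
X=\partial_{2n}+\sum_{n<j<2n}\tau^{2n-j}v_j\,\partial_j,\qquad
\Sigma=M_{1,2n}+\sum_{n<j<2n}M_{1j}v_j .
$$
Lemma 3 gives
$$
Xx_k=0\ \ (0\le k\le n),\qquad Xu_k=0\ \ (2\le k\le n),\qquad Xu_1=\tau^{2n-1}\Sigma. \tag{10}
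$$
Below, $O(\tau^2)$ stands for $\tau^2$ times an analytic function.

**Lemma 4.** *We have $X^2\Sigma=\tau\gamma(\mathbf x)+O(\tau^2)$ with $\gamma(\mathbf x^*)\ne0$.*

*Proof.* Put $t=x_{2n}$. Call a function $Y=Y^{(0)}(\mathbf x)+\tau Y^{(1)}(\mathbf x)+O(\tau^2)$ *tame* if $Y^{(0)}$ is independent of $t$ and $Y^{(1)}$ is affine in $t$. Sums and products of tame functions are tame, and so are quotients with a nonvanishing denominator.

We first record how the Taylor coefficients depend on $t$ at $\tau=0$. Since $qR$ has degree at most $n$, we have $\Delta_{n+1}(R)=0$. Taking a Schur complement,
$$
R_{2n+1}=\mathbf r^\top\big([R_{i+l-1}]_{i,l=1}^n\big)^{-1}\mathbf r,\qquad\mathbf r=(R_{n+1},\dots,R_{2n})^\top .
$$
This is quadratic in $R_{2n}$, with leading coefficient $\Delta_{n-1}(R)/\Delta_n(R)$. Fixing $x_0,\dots,x_{2n-1}$ fixes $R_0,\dots,R_{2n-1}$. Then $t=f'(R_0)R_{2n}+\text{const}$, and $F_{2n+1}-f'(R_0)R_{2n+1}$ is affine in $t$. Consequently,
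$$
F_{2n+1}=\beta t^2+(\text{affine in }t),\qquad\beta=\frac{\Delta_{n-1}(R)}{f'(R_0)\,\Delta_n(R)},
$$
where $\beta$ is independent of $t$. Since $H=G'\circ F$, the coefficients $H_l$ with $l<2n$ are independent of $t$, while
$$
H_{2n}=G''(x_0)\,t+\text{const},\qquad H_{2n+1}=G''(x_0)\beta t^2+(\text{affine in }t).
$$

Next we show that $\eta_l$ is tame for $l<2n$. Let $\xi(w)=\sum_{l\ge0}x_lw^l$. On the circle $|w|=\varrho/4$, formula (6) gives $F(w+\tau/w)=\xi(w)+\tau x_1/w+O(\tau^2)$. Up to $O(\tau^2)$, the number $\eta_l$ is therefore the coefficient of $w^l$ in
$$
G'(\xi(w))+\tau x_1w^{-1}G''(\xi(w)).
$$
The first summand contributes a function of $x_0,\dots,x_l$. The second contributes $\tau x_1$ times a function of $x_0,\dots,x_{l+1}$ that is affine in $x_{l+1}$. This proves tameness for $l<2n$.

Now let $1\le k\le n<j\le2n$. Modulo $O(\tau^2)$, formula (8) consists of:

- the tame term $\eta_{j-k}$;
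- the term $\tau H_{j+1}$, present only if $k=1$;
- the term $\tau H_{2n+1-k}\,\partial_tF_{2n+1}$, present only if $j=2n$.

Thus every $M_{kj}$ other than $M_{1,2n}$ is tame. By Cramer's rule, so is every $v_j$. In $M_{1,2n}$, the last two terms contribute $\beta G''(x_0)$ and $2\beta G''(x_0)$ to the coefficient of $\tau t^2$. Therefore
$$
\Sigma=3\beta G''(x_0)\,\tau t^2+(\text{tame}).
$$
It follows that
$$
X\Sigma=\tau\big(\partial_t\Sigma^{(1)}+v_{2n-1}^{(0)}\,\partial_{2n-1}\Sigma^{(0)}\big)+O(\tau^2),
$$
and the second term in the parentheses is independent of $t$. Applying $X$ again gives $\gamma=6\beta G''(x_0)$. This is nonzero at $\mathbf x^*$ by Lemma 2. ∎

**Proposition 4.** *There is a nonempty open set $\mathcal O\subset B\times(0,\tau_0)$ such that each spectrum (5) with coordinates in $\mathcal O$ shares $c_0,\dots,c_n,m_1,\dots,m_n$ with a different spectrum of the form (5).*

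*Proof.* Fix a small $\delta>0$. For $|\sigma|\le\delta$, let $\Gamma_\sigma(s)$, $|s|\le\delta$, be the integral curve of $X$ with $\Gamma_\sigma(0)=\mathbf x^*+\sigma\mathbf e_{2n-1}$.

At $\tau=0$ we have $X=\partial_{2n}$, so $H_n=\dots=H_{2n-2}=0$ on all these curves. Hence $v_j=0$ and $\Sigma=H_{2n-1}=G''(x_0^*)\sigma$ on $\Gamma_\sigma$. Now fix $\tau>0$ small enough. By continuity, $\Sigma$ has opposite signs on $\Gamma_\delta$ and $\Gamma_{-\delta}$. By Lemma 4, it vanishes identically on none of the curves.

Consider the set of $\sigma$ for which $\Sigma$ is positive somewhere on $\Gamma_\sigma$, and the set for which it is negative somewhere. They are nonempty and relatively open, and they cover $[-\delta,\delta]$. Hence they intersect. For $\sigma$ in the intersection, (10) shows that $U(s)=u_1(\Gamma_\sigma(s),\tau)$ is not monotone.

There are therefore $s'<s_1<s_2$ such that $U(s_1)$ is strictly above, or strictly below, both $U(s')$ and $U(s_2)$. Choose $s_0\in(s',s_1)$ with $U(s_0)$ strictly between $U(s_1)$ and $U(s_2)$. These last inequalities persist when the point $\Gamma_\sigma(s_0)$ and the parameter $\tau$ are perturbed.

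Starting from any such perturbed point, $u_1$ returns to its initial value after a positive flow time. The other data stay constant by (10). The spectrum changes, because $Xx_{2n}=1$. ∎

For $d\ge2$ the family (5) has empty interior in the model class, so one more step is needed. Let $\mathcal D$ map $(P,Q)\in\mathfrak P_{+,o}\times\mathfrak P_+$ to the data $(\{c_{\mathbf k}\}_{\Lambda},\{m_{\mathbf k}\}_{\Lambda_0})$. Counting each pair $\pm\mathbf k$ once, this is an analytic map between spaces of dimension $|\Lambda|$.

**Lemma 5.** *The Jacobian determinant of $\mathcal D$ does not vanish identically on the family (5).*

*Proof.* Choose $R$ near $R^*$ with $\Delta_j(R)\Delta_j(H)\ne0$ for $1\le j\le n$. This is possible because the first $2n+1$ Taylor coefficients of either function are coordinates. We keep $R$ fixed and take $\tau>0$ small.

Write $r=P/Q$, and let $(\delta P,\delta Q)$ be in the kernel of the differential of $\mathcal D$. Then
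$$
\delta\Phi=\frac{f'(r)}Q(\delta P-r\,\delta Q)
$$
has no frequency in $\Lambda$, and $h(r)\delta\Phi$ has none in $\Lambda_0$. Since $P$ and $Q$ depend only on $\vartheta$, these equations decouple over the cosets of $\mathbb Z\mathbf 1$.

On $\mathbb Z\mathbf 1$ itself we use the coordinates $\mathbf x$. By Lemma 3, the determinant of the system is a nonzero multiple of $\det[M_{kj}]_{1\le k\le n<j\le2n}$. As $\tau\to0$, the latter tends to $\pm\Delta_n(H)\ne0$. This component of $(\delta P,\delta Q)$ is therefore zero.

Any other coset meets $C_n$ in $\ell\le2n$ consecutive points. After removing a common exponential factor, the corresponding components $u,v$ of $\delta P,\delta Q$ lie in the space $\mathcal P_\ell$ of polynomials of degree $<\ell$ in $z=e^{i\vartheta}$. The equations become
$$
u-rv\ \perp\ \mathcal P_\ell+h(r)\mathcal P_\ell\qquad\text{in }L^2\big(f'(r)Q^{-1}d\vartheta\big). \tag{11}
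$$
Let $\Pi_j$ be the space of polynomials of degree $<j$ in $\cos\vartheta$. Then $\mathcal P_\ell=\omega_1\Pi_{j_1}\oplus\omega_2\Pi_{j_2}$ with $j_1,j_2\le n$, where:

- if $\ell=2j$, we take $\omega_{1,2}=z^{j-1}(z\pm1)$ and $j_1=j_2=j$;
- if $\ell=2j+1$, we take $\omega_1=z^j$, $\omega_2=z^j(z-z^{-1})$, $j_1=j+1$ and $j_2=j$.

Let $A$ be $R$ or $H$, and let $l<2j\le2n$. By Lemma 1(i), some combination of $1$ and $A$ with polynomial coefficients of degree $<j$ equals $y^l+O(y^{2j})$. Substitute $y=2\sqrt\tau\cos\vartheta$ and divide by $(2\sqrt\tau)^l$. The result converges uniformly to $\cos^l\vartheta$ as $\tau\to0$.

Hence each of $\mathcal P_\ell+r\mathcal P_\ell$ and $\mathcal P_\ell+h(r)\mathcal P_\ell$ contains $2\ell$ functions that converge to
$$
\omega_i\cos^l\vartheta,\qquad i=1,2,\quad0\le l<2j_i .
$$
These limits are linearly independent, since $\omega_2/\omega_1$ is odd in $\vartheta$. For small $\tau$, both sums are thus direct and the chosen functions are bases.

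The weight in (11) tends to a positive constant, so the matrix pairing the two bases tends to a nonsingular Gram matrix. Therefore (11) forces $u-rv=0$, and then $u=v=0$. ∎

We can now answer Problem 1.

**Theorem 1.** *Let $d\ge1$, $\nu\ge1$, $n\ge2$ and $\Lambda=C_n$. Under Assumption 1,*
$$
K_G=\begin{cases}n&\text{if }r\mapsto G'(r^\nu)\text{ is a Möbius function},\\ 2n&\text{otherwise.}\end{cases}
$$
*In the second case, the following also hold.*

*(a) Two distinct spectra in $\mathcal S_\nu(\Lambda)$ have the same covariances on $C_{2n}\setminus\{\pm2n\mathbf 1\}$ and the same $G$-cepstral coefficients on $C_L$, including $m_{\mathbf 0}$. Here $L=2n-1-a\ge n$, with $a$ as in (4).*

*(b) For every $(P,Q)$ in a nonempty open subset of $\mathfrak P_{+,o}\times\mathfrak P_+$, another spectrum in $\mathcal S_\nu(\Lambda)$ has the same $\{c_{\mathbf k}\}_{\Lambda}$ and $\{m_{\mathbf k}\}_{\Lambda_0}$ as $(P/Q)^\nu$.*

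*In particular, the generalized cepstrum with exponent $\alpha$ has $K_G=n$ if and only if $\alpha=1\pm1/\nu$. Among exponents $\alpha<1$, only the $\nu$-cepstrum has this property.*

*Proof.* If $\kappa=1$, Proposition 2 gives $K_G\le n$. For fixed $\tau$, the family (5) depends injectively on $2n+1$ real parameters. If $K<n$, its data consist of at most $2n$ independent numbers, which cannot identify it by invariance of domain. Hence $K_G=n$.

Let $\kappa\ge2$. Statement (a) is Proposition 3, since all coefficients outside $\mathbb Z\mathbf 1$ vanish. It gives $K_G\ge2n$, and Proposition 1 gives $K_G\le2n$.

For (b), the determinant in Lemma 5 is analytic on the connected set $B\times(0,\tau_0)$, so it is nonzero at some point of $\mathcal O$. Let $(P_1,Q_1)$ be the corresponding pair, and let $(P_2,Q_2)$ be its companion from Proposition 4. The map $\mathcal D$ sends each neighborhood of $(P_1,Q_1)$ onto a neighborhood of their common data. Thus every pair close to $(P_2,Q_2)$ has the same data as a pair close to $(P_1,Q_1)$. The two spectra are distinct if the neighborhoods are small.

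The last assertion follows from Example 1. ∎

*Remark 1.* The spectra in (a) come from actual cascades. The Fejér–Riesz theorem, applied in the single variable $z=z_1\cdots z_d$, realizes each of them by $\nu$ identical causal, stable, minimum-phase filters.

*Remark 2.* Suppose that a general index set $\Lambda$ meets a line $\mathbb Z\mathbf v$ exactly in $\{-n,\dots,n\}\mathbf v$, with $n\ge2$. Taking $\vartheta=\langle\mathbf v,\boldsymbol\theta\rangle$ in Proposition 3, and using Proposition 2, we see that the data on $\Lambda$ identify $\mathcal S_\nu(\Lambda)$ if and only if $\kappa=1$. This covers every rectangular index set of order at least two in some variable.

*Remark 3.* The proof of Proposition 3 uses only that $f$ is analytic with $f'\ne0$ near $R_0^*$. On an interval where $h\neq0$, we may replace $(f,G)$ by $(G\circ f,G^{-1})$. This changes $h$ to $1/h$, preserves $\kappa$, and exchanges the two kinds of moments.

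Consider then the covariances on $C_K$ and the ordinary cepstral coefficients on $C_L$, for $\nu\ge2$. They identify the model if $\max(K,L)\ge2n$. They fail to do so in all other cases, with the possible exception of $K=L=2n-1$.

## V. Explicit examples

We first locate the ambiguity for a two-stage cascade observed through its ordinary cepstrum. Let $d=1$, $\nu=n=2$ and $G=\log$. Then $h(r)=r^{-2}$, and the choice $\rho(y)=1+y$ gives
$$
R^*(y)=\frac{16+12y+y^2}{16+20y+5y^2},\qquad\Delta_1(R^*)=-\frac12,\qquad\Delta_2(R^*)=\frac1{64}.
$$
The order of contact required in Lemma 2 follows from the identity
$$
(1+y)(16+12y+y^2)^2-(16+20y+5y^2)^2=y^5 .
$$
Proposition 3 perturbs $R^*$ into two models with the same $c_0,\dots,c_3$ and the same $m_0,m_1,m_2$. Seven moments thus fail to determine five parameters, whereas five moments suffice when the 2-cepstrum is used.

The spectra in the proof are close to white noise and to each other. Our second example shows that ambiguous spectra need not be so. Let $d=\nu=1$, $n=2$ and $G(x)=1/x$, so that the $m_k$ are the inverse covariances. Put $z=e^{i\theta}$, $s=2-\sqrt{17}/3$, and
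$$
\Psi_1=\frac{|1-z^2/3|^2}{|1-\sqrt s\,z|^2},\qquad\Psi_2=\frac{|1+\sqrt s\,z|^2}{|1-z^2/3|^2}.
$$
Summing geometric series, their covariances $(c_0,c_1,c_2)$ are respectively
$$
\frac{\big(10-6s,\ \sqrt s\,(7-3s),\ 10s-3-3s^2\big)}{9(1-s)}
\qquad\text{and}\qquad
\frac38\big(3+3s,\ 4\sqrt s,\ 1+s\big).
$$
Because $9s^2-36s+19=0$, the first vector is $\lambda^2$ times the second, where
$$
\lambda^2=\frac{2(7-3s)}{27(1-s)},\qquad\lambda>0 .
$$
Hence $\Phi_1=\Psi_1/\lambda$ and $\Phi_2=\lambda\Psi_2$ share $c_0,c_1,c_2$. Since $1/\Phi_1(z)=\Phi_2(-z)$ and $1/\Phi_2(z)=\Phi_1(-z)$, they also share $m_0,m_1,m_2$. Their values at $\theta=0$ are about $10.10$ and $7.27$, and at $\theta=\pi$ about $0.138$ and $0.099$.

## VI. Conclusions

We have determined which real analytic nonlinearities can replace the $\nu$-cepstrum in identifying a cascade spectrum of order $n\ge2$. In every dimension they are exactly those in (3). With any other nonlinearity, an open set of models is ambiguous, and the cube of covariances must be enlarged until it identifies the model by itself.

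The argument does not cover first-order index sets, such as the one used in the simulations of [6]. It also leaves open the single window $K=L=2n-1$ of Remark 3, and whether the length $L$ in Theorem 1(a) is maximal when $2\le\kappa<\infty$.
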